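\documentclass{article}

\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{hyperref}

\def\Hcal{{\mathcal H}}
\def\Ncal{{\mathcal N}}
\def\Pcal{{\mathcal P}}
\def\R{{\mathbb R}}
\def\Sbb{{\mathbb S}}
\def\Nbar{{\overline N}}
\def\fb{{\mathbf f}}
\def\wb{{\mathbf w}}
\def\one{{\mathbf 1}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\E}{\mathbb{E}}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{example}[theorem]{Example}

\title{On the Sample Complexity of Invariant Kernels: \\ A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Symmetries of a target function can reduce the amount of data needed to learn it. Bietti, Venturi and Bruna quantified this for kernel ridge regression on the sphere: averaging the kernel over a finite group multiplies the effective sample size by a factor that tends to the order of the group.
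We give a short, self-contained proof of their generalization bound. It rests on two identities for the hat matrix of ridge regression, and needs no concentration inequality, operator convexity or approximation theory in the RKHS.
One argument covers all their source exponents up to~$r = 1$, with explicit constants. The original argument applies for~$r \leq 1/2$, and we show that the statement is false for~$r > 1$.
We then obtain the limit of the gain by counting monomials, with a sharper error term. Finally, the same proof yields their bound for geometrically stable targets.
\end{abstract}

\section{Introduction}
\label{sec:introduction}

Suppose that a regression function does not change when the coordinates of its input are permuted by a group~$G$. Each labeled example then carries information about a whole orbit, and one expects~$n$ examples to be worth about~$|G| n$ to a method that knows the symmetry.
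Bietti, Venturi and Bruna~\cite{bvb} made this precise for kernel ridge regression (KRR) on the sphere. Under a capacity condition with exponent~$\alpha$ and a source condition with exponent~$r$, their main theorem~\cite[Theorem 5]{bvb} bounds the excess risk of the group-averaged kernel by
\[
C \, (\nu/n)^{\frac{2 \alpha r}{2 \alpha r + 1}},
\]
where~$C$ does not depend on~$G$, and~$\nu$ bounds the proportion of invariant spherical harmonics at high degrees. They also show that this proportion tends to~$1/|G|$.

Both parts of their argument draw on substantial outside results. The risk bound starts from an oracle inequality proved by matrix concentration, followed by estimates of approximation errors in two reproducing kernel Hilbert spaces (RKHS). The limit~$1/|G|$ is derived from the singularities of the distribution of a quadratic form on the sphere.

In this paper, we prove these results from elementary linear algebra. We append the test point to the sample, so that the prediction error becomes one coordinate of a linear system, and we read the bias and variance off that system. Our contributions are the following:
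\begin{itemize}[leftmargin=0.4cm,topsep=2pt]
\item We prove a risk bound for KRR in about a page, and deduce the main theorem of~\cite{bvb} from it in a few lines, for all~$r \leq 1$ and with no boundedness assumption on the target. The statement in~\cite{bvb} puts no upper limit on~$r$; we show that this one is necessary (Section~\ref{sec:stat}).
\item We derive the limit~$1/|G|$ and the speed of convergence from a classical generating function (Section~\ref{sec:count}).
\item We obtain the bound of~\cite{bvb} under geometric stability by changing one inequality (Section~\ref{sec:stability}).
\end{itemize}

\paragraph{Related work.}
Invariant kernels are studied in high dimension in~\cite{mei}. The results of~\cite{bvb} are extended to compact manifolds and Lie groups in~\cite{tj}, for~$r \leq 1/2$, through a Weyl law on the quotient space.
Rates for KRR under source and capacity conditions are classical~\cite{cdv}, and bounds involving the bias of the population ridge solution have been proved by operator concentration and perturbation expansions~\cite{sz,hkz,lgz}.

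The closest work to ours in method is that of Mourtada and Rosasco~\cite{mr}, who replace concentration by exchangeability and operator convexity; see also the textbook account in~\cite[Section 7.6]{bach}, which includes targets outside the RKHS. We take from~\cite{mr} the idea of passing to~$n+1$ points at the cost of factors~$1 + 1/(n\lambda)$, and of bounding the resulting trace by concavity. Other leave-one-out analyses of ridge regression appear in~\cite{zhang,sw,vz} and~\cite[Theorem 5]{ms}. The leave-one-out identity that we use is that of Craven and Wahba~\cite{cw}, and the averaged vector in our bias estimate is a noiseless version of one used by Smale and Zhou~\cite{sz}. To our knowledge, what is new is the way these are combined, which gives the population bias directly.
The generating function of Section~\ref{sec:count} is a form of Molien's formula (see~\cite{stanley}), long used to count invariant harmonics~\cite{meyer,ikeda}.

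\section{Preliminaries}
\label{sec:background}

This section recalls the setting of~\cite{bvb}, mostly in the same notation, and lists the textbook facts that we use.

\paragraph{Learning setup.}
Let~$\tau$ be the uniform probability measure on~$\Sbb^{d-1}$, $d \geq 2$, and let~$\|\cdot\|_\tau$ be the norm of~$L^2(d\tau)$. We observe i.i.d.\ pairs~$(x_i, y_i)_{i=1}^n$ with~$x_i \sim \tau$ and~$\E[y_i | x_i] = f^*(x_i)$, where~$f^* \in L^2(d\tau)$. For a kernel~$L$ with RKHS~$\Hcal_L$ and for~$\lambda > 0$, the KRR estimator is
\[
\hat f_\lambda = \arg\min_{f \in \Hcal_L} \frac1n \sum_{i=1}^n (f(x_i) - y_i)^2 + \lambda \|f\|_{\Hcal_L}^2 .
\]
Its expected excess risk for the square loss is~$\E \|\hat f_\lambda - f^*\|_\tau^2$.
All our kernels have the form
\begin{equation}
\label{eq:mercer}
L(x,x') = \sum_j \xi_j e_j(x) e_j(x'), \qquad \xi_j \geq 0, \qquad L(x,x) \leq 1,
\end{equation}
for an orthonormal basis~$(e_j)$ of~$L^2(d\tau)$. The integral operator~$T_L f = \int L(\cdot, x') f(x') d\tau(x')$ has eigenvalues~$\xi_j$, and the \emph{degrees of freedom} are~$\Ncal_L(\lambda) = \sum_j \xi_j / (\xi_j + \lambda)$.

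\paragraph{Spherical harmonics.}
Let~$\Pcal_k$ be the space of homogeneous polynomials of degree~$k$ on~$\R^d$, and~$V_{d,k}$ its subspace of harmonic polynomials. The following facts can be found in~\cite{ah}. The space~$V_{d,k}$ has dimension~$N(d,k) \asymp k^{d-2}$, and~$L^2(d\tau)$ is the orthogonal sum of these spaces. Moreover, for any orthonormal basis~$(Y_{k,j})_j$ of~$V_{d,k}$,
\begin{equation}
\label{eq:facts}
\sum_j Y_{k,j}(x) Y_{k,j}(x') = N(d,k) P_{d,k}(\langle x, x' \rangle), \qquad \Pcal_k = V_{d,k} \oplus \|x\|^2 \Pcal_{k-2},
\end{equation}
where~$P_{d,k}$ is the Legendre polynomial of degree~$k$ in dimension~$d$.
As in~\cite{bvb}, we fix a dot-product kernel
\begin{equation}
\label{eq:K}
K(x,x') = \kappa(\langle x, x' \rangle) = \sum_{k,j} \mu_k Y_{k,j}(x) Y_{k,j}(x'), \qquad \mu_k \geq 0, \qquad \kappa \leq 1.
\end{equation}

\paragraph{Group averaging.}
Let~$G$ be a group of permutations of the~$d$ coordinates. The operator $S_G f(x) = |G|^{-1} \sum_{\sigma \in G} f(\sigma \cdot x)$ is self-adjoint and idempotent. It preserves each~$V_{d,k}$, because permuting variables commutes with the Laplacian. We may therefore choose the bases so that~$S_G Y_{k,j} = s_{k,j} Y_{k,j}$ with~$s_{k,j} \in \{0,1\}$. Applying~$S_G$ to~\eqref{eq:K} gives the invariant kernel
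\begin{equation}
\label{eq:KG}
K_G(x,x') = \frac{1}{|G|} \sum_{\sigma \in G} \kappa(\langle \sigma \cdot x, x' \rangle) = \sum_{k,j} s_{k,j} \mu_k Y_{k,j}(x) Y_{k,j}(x'),
\end{equation}
which is again of the form~\eqref{eq:mercer}. Let~$\Nbar(d,k)$ be the rank of~$S_G$ on~$V_{d,k}$, and set
\begin{equation}
\label{eq:defs}
\gamma_d(k) = \frac{\Nbar(d,k)}{N(d,k)}, \qquad \nu_d(\ell) = \sup_{k \geq \ell} \gamma_d(k), \qquad D(\ell) = \sum_{k < \ell} \Nbar(d,k).
\end{equation}

\section{Sample Complexity via the Hat Matrix}
\label{sec:stat}

In this section, we state a risk bound valid for any kernel, and then the generalization bound for invariant kernels that follows from it. Nothing here changes if~$G$ is an arbitrary finite group of orthogonal maps. The assumptions are those of~\cite{bvb}:
\begin{itemize}[leftmargin=1.1cm,topsep=2pt]
\item[(A1)] \emph{capacity}: $\Ncal_K(\lambda) \leq C_K \lambda^{-1/\alpha}$ for all~$\lambda > 0$, where~$\alpha > 1$.
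\item[(A2)] \emph{source}: $f^* = T_K^r g$, where~$\|g\|_\tau \leq C_{f^*}$ and~$r > \frac{\alpha - 1}{2\alpha}$.
\item[(A3)] \emph{invariance}: $S_G f^* = f^*$.
\item[(A4)] \emph{noise}: $\E[(y - f^*(x))^2 | x] \leq \sigma_\rho^2$.
\end{itemize}

\paragraph{A risk bound for KRR.}
With infinitely many samples, the error of KRR would be the population bias~$\lambda (T_L + \lambda)^{-1} f^*$. Our only lemma bounds the risk in terms of this function and the degrees of freedom.

\begin{lemma}[Risk of KRR]
\label{lemma:risk}
Let~$L$ be as in~\eqref{eq:mercer} and assume (A4). For all~$n \geq 1$ and~$\lambda > 0$,
\begin{equation}
\label{eq:risk}
\E \|\hat f_\lambda - f^*\|_\tau^2 \leq \Big(1 + \frac{1}{n\lambda}\Big)^2 \left[ \Big(1 + \frac{1}{2\sqrt{n\lambda}}\Big)^2 \|\lambda (T_L + \lambda)^{-1} f^*\|_\tau^2 + \frac{\sigma_\rho^2 \Ncal_L(\lambda)}{n} \right].
\end{equation}
In particular, if~$n\lambda \geq 1$ and~$f^* = T_L^r g$ with~$0 < r \leq 1$, then
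\begin{equation}
\label{eq:risk_source}
\E \|\hat f_\lambda - f^*\|_\tau^2 \leq 9 \lambda^{2r} \|g\|_\tau^2 + \frac{4 \sigma_\rho^2 \Ncal_L(\lambda)}{n}.
\end{equation}
\end{lemma}

The proof, in Appendix~\ref{sub:risk}, uses the hat matrix~$H$, which maps labels to fitted values, on the~$n$ inputs together with a test point. A first identity expresses the test error through one row of~$H$. It leaves us to bound~$\Tr H$ and the residual~$(I - H)\fb$, where~$\fb$ lists the values of~$f^*$. A second identity shows that this residual equals the population bias at the sample points, plus a term driven by the deviation of a single i.i.d.\ average. The second moment of that deviation is all we need.

\paragraph{Generalization bound.}
We can now state the main result of~\cite{bvb} with explicit constants. They depend on a free parameter~$b > 0$, which the reader may take equal to~$1$:
\[
p = \frac{2\alpha r}{2\alpha r + 1}, \quad C_1 = \frac1b, \quad C_2 = C_K b^{p-1}, \quad C_3 = b^{\frac{\alpha}{2\alpha r + 1}}, \quad C_4 = 9 C_{f^*}^2 b^p + 8 \sigma_\rho^2 C_2 .
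\]

\begin{theorem}[Generalization of the invariant kernel]
\label{thm:main}
Assume (A1--4) with~$r \leq 1$. Let~$\nu_d$ be the function in~\eqref{eq:defs} or any upper bound on it, and suppose that~$\nu_0 := \inf_\ell \nu_d(\ell) > 0$. Let~$n \geq (C_1/\nu_0)^{\frac{\alpha}{2\alpha r + 1 - \alpha}}$, and let~$\ell_n \geq 0$ be any integer, for instance the largest, such that
\begin{equation}
\label{eq:ell}
D(\ell_n) \leq C_2 \, \nu_d(\ell_n)^{p} \, n^{1-p}.
\end{equation}
Then KRR with kernel~$K_G$ and~$\lambda = C_3 (\nu_d(\ell_n)/n)^{\frac{\alpha}{2\alpha r + 1}}$ satisfies
\begin{equation}
\label{eq:main}
\E \|\hat f_\lambda - f^*\|_\tau^2 \leq C_4 \left( \frac{\nu_d(\ell_n)}{n} \right)^{\frac{2\alpha r}{2\alpha r + 1}}.
\end{equation}
For all~$n \geq C_1^{\frac{\alpha}{2\alpha r + 1 - \alpha}}$, KRR with kernel~$K$ and~$\lambda = C_3 n^{-\frac{\alpha}{2\alpha r + 1}}$ satisfies~$\E \|\hat f_\lambda - f^*\|_\tau^2 \leq C_4 n^{-p}$.
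\end{theorem}

For~$b = 1$, the last claim holds for every~$n$, and we obtain~\cite[Theorem 5]{bvb} for~$r \leq 1$ without its hypothesis~$n \geq \|f^*\|_\infty^2/\sigma_\rho^2$. The choice~$b = \sigma_\rho^2 C_K / C_{f^*}^2$ gives the values of~$C_1$ and~$C_2$ used in the proof there, together with
\[
C_4 = 17 \, C_{f^*}^{\frac{2}{2\alpha r + 1}} (\sigma_\rho^2 C_K)^{\frac{2\alpha r}{2\alpha r + 1}} .
\]
The dependence on the problem parameters is thus also the same as in~\cite{bvb}.

\paragraph{The range of~$r$.}
The restriction~$r \leq 1$ does not appear in~\cite{bvb}, but it cannot be removed. This is the well-known saturation of ridge regression (see, e.g.,~\cite{lzl}), which here is already visible on constant targets.

\begin{proposition}[Saturation]
\label{prop:saturation}
Suppose that~$\mu_0 > 0$ and~$f^* \equiv 1$, and assume (A4). Then~$f^*$ is invariant and lies in the range of~$T_K^r$ for every~$r > 0$. For both~$K$ and~$K_G$, and for all~$n$ and~$\lambda$,
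\[
\E \|\hat f_\lambda - f^*\|_\tau^2 \geq \Big( \frac{\lambda}{\lambda + \mu_0} \Big)^2 .
\]
\end{proposition}

Whatever the constants~$C_{1:4}$, the right side of~\eqref{eq:main} is a fixed multiple of~$\lambda^{2r}$, and~$\lambda \to 0$ as~$n \to \infty$ when~$\nu_d \leq 1$. Hence~\eqref{eq:main} fails for every~$r > 1$, for instance with~$\kappa(u) = (1+u)/2$, which satisfies (A1) for all~$\alpha > 1$. Theorem~\ref{thm:main} therefore covers every exponent for which the statement in~\cite{bvb} is true. For smoother targets it can still be applied with~$r = 1$, since~$\|T_K\| \leq 1$.

\paragraph{Comparison to~\cite{bvb} and~\cite{mr}.}
The proof in~\cite{bvb} measures the bias by
\[
A(\lambda) = \inf_{f \in \Hcal_L} \|f - f^*\|_\tau^2 + \lambda \|f\|_{\Hcal_L}^2 .
\]
It quotes an oracle inequality valid for~$n\lambda \geq 5(1 + \log(1/\lambda))$, shows that~$A$ is the same for~$K$ and~$K_G$, and quotes the estimate~$A(\lambda) \leq C_{f^*}^2 \lambda^{2r}$.
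The simplest alternative we know in the literature is to take the oracle inequality from~\cite{mr}. That result is proved by two separate exchangeability computations with empirical and population covariances, one of which yields an operator inequality, and by operator convexity of the inverse. It assumes~$f^* \in \Hcal_L$, so that it must be extended when~$r < 1/2$, and the two facts about~$A$ are still needed afterwards. Moreover, $A(\lambda) \geq \lambda A(1)$ for~$\lambda \leq 1$, so neither route reaches~$r > 1/2$. This limitation is noted in~\cite[Section 3]{mr}, where the population bias is named as the term one would like to have instead.

Our proof uses exchangeability once, on a scalar quantity, and uses Jensen's inequality only for real variables. It never compares two covariance operators and never introduces~$A$. Whether~$f^*$ belongs to the RKHS plays no role, so there are no cases to separate.

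\section{Counting Invariant Polynomials via Fixed Monomials}
\label{sec:count}

In this section, we show that the factor~$\nu_d(\ell_n)$ tends to~$1/|G|$. Implied constants may depend on~$d$, $G$ and the constants of Theorem~\ref{thm:main}.

\paragraph{A single permutation.}
The analysis of~\cite{bvb} concerns~$\gamma_{d,\sigma}(k) = \E_x P_{d,k}(\langle \sigma \cdot x, x \rangle)$, which is treated there as an oscillatory integral. Up to the factor~$N(d,k)$, it is also the trace of~$\sigma$ on~$V_{d,k}$. Since~$\sigma$ permutes monomials, this trace can be found by counting fixed points.

\begin{proposition}[Generating function and decay of~$\gamma_{d,\sigma}(k)$]
\label{prop:decay}
Let~$\sigma$ have~$c(\sigma)$ cycles, of lengths~$l_1, \ldots, l_{c(\sigma)}$. Then
\begin{equation}
\label{eq:molien}
\sum_{k \geq 0} N(d,k) \gamma_{d,\sigma}(k) \, t^k = \frac{1 - t^2}{\prod_i (1 - t^{l_i})}.
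\end{equation}
Let~$\zeta$ range over the distinct eigenvalues of the permutation matrix of~$\sigma$, with multiplicities~$m_\zeta$. For~$k \geq 1$ we have~$\gamma_{d,\sigma}(k) = \sum_\zeta \gamma_{d,\sigma,\zeta}(k)$, where
\[
|\gamma_{d,\sigma,\zeta}(k)| \lesssim \begin{cases} k^{-d + m_\zeta} & \text{if } \zeta = \pm 1, \\ k^{-d + m_\zeta + 1} & \text{otherwise.} \end{cases}
\]
\end{proposition}

This contains~\cite[Proposition 6]{bvb}, where the second exponent is~$-d + m_\zeta + 4$.

\paragraph{The effective gain.}
Averaging over the group, only the identity contributes to the limit.

\begin{corollary}[Gain by the order of the group]
\label{cor:gain}
Let~$G$ be nontrivial, let~$c_G$ be the largest value of~$c(\sigma)$ on~$G \setminus \{\mathrm{Id}\}$, and let~$\beta = d - \max\{c_G, \lfloor d/3 \rfloor + 1\}$. Then~$\beta \geq 1$ and
\[
\gamma_d(k) = \frac{1}{|G|} + O(k^{-\beta}).
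\]
If~$\nu_d$ is given by~\eqref{eq:defs}, then~$\nu_0 = 1/|G|$, and the largest solution of~\eqref{eq:ell} satisfies
\[
\nu_d(\ell_n) = \frac{1}{|G|} + O\Big( n^{-\frac{\beta}{(d-1)(2\alpha r + 1)}} \Big).
\]
\end{corollary}

\begin{example}[Cyclic shifts]
A nontrivial cyclic shift has no fixed point, so~$c_G \leq d/2$ for the cyclic group. Hence~$\gamma_d(k) = 1/d + O(k^{-\lfloor d/2 \rfloor})$ in every dimension. The error term in~\cite[Example 9]{bvb} is~$O(k^{-d/2 + 6})$.
\end{example}

\section{Beyond Groups: Geometric Stability}
\label{sec:stability}

We now let~$G$ be a set of permutations closed under inversion, and follow~\cite{bvb} in defining~$S_G$ and~$K_G$ by weighted averages, with probability weights~$h(\sigma) = h(\sigma^{-1})$ in place of~$1/|G|$. Then~$S_G$ is a self-adjoint contraction, and the expansion in~\eqref{eq:KG} holds with its eigenvalues~$s_{k,j}$. As in~\cite[Lemma 12]{bvb}, we take these to be nonnegative. We list this as an assumption, since it is needed to define~$S_G^r$ and does not follow from symmetry alone (consider a single transposition). Set~$\gamma_d(k) = N(d,k)^{-1} \sum_j s_{k,j}$, and keep the definitions of~$\Nbar$, $\nu_d$ and~$D$.

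\begin{theorem}[Generalization of the stable kernel]
\label{thm:stability}
Assume (A1), (A4) and~$S_G \succeq 0$. Suppose that~$f^* = S_G^r T_K^r g$ with~$\|g\|_\tau \leq C_{f^*}$ and~$\frac{\alpha - 1}{2\alpha} < r \leq 1$. Then Theorem~\ref{thm:main} holds with~$\nu_d(\ell_n)^{1/\alpha}$ and~$\nu_0^{1/\alpha}$ in place of~$\nu_d(\ell_n)$ and~$\nu_0$.
\end{theorem}

This is~\cite[Theorem 13]{bvb} for~$r \leq 1$, with the eigenvalue decay assumed there replaced by its consequence (A1).

\section{Discussion and Conclusion}
\label{sec:discussion}

We have derived the sample complexity gains of~\cite{bvb} from two identities for the hat matrix and a count of fixed monomials. Lemma~\ref{lemma:risk} uses nothing about the sphere, so it can be combined with counts of invariant eigenfunctions on other domains, such as those of~\cite{tj}.
Like the theorem that it proves, the method gives bounds in expectation only. It is effective when~$n\lambda \gtrsim 1$, and this is the sole reason for the lower limit on~$r$ in (A2). It would be interesting to find an equally short argument for rougher targets.

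\newpage
\appendix

Appendices~\ref{sec:appx_stat}, \ref{sec:appx_count} and~\ref{sec:appx_stability} prove the results of Sections~\ref{sec:stat}, \ref{sec:count} and~\ref{sec:stability}. The whole proof of the main theorem is in Appendices~\ref{sub:risk} and~\ref{sub:main}.

\section{Proofs for Section~\ref{sec:stat} (Sample Complexity)}
\label{sec:appx_stat}

\subsection{Proof of Lemma~\ref{lemma:risk} (risk of KRR)}
\label{sub:risk}

\begin{proof}
The sequence~$\Phi(x) = (\sqrt{\xi_j} e_j(x))_j$ is a feature map for~$L$, with~$\|\Phi(x)\|^2 = L(x,x) \leq 1$. Thus~$\hat f_\lambda = \langle \hat\theta, \Phi(\cdot) \rangle$, where~$\hat\theta$ minimizes
\[
J(\theta) = \sum_{i=1}^n (\langle \theta, \Phi(x_i) \rangle - y_i)^2 + n\lambda \|\theta\|^2
\]
over square-summable sequences. Draw an independent test point~$x_0 \sim \tau$. Let~$X$ be the matrix with rows~$\Phi(x_0), \ldots, \Phi(x_n)$, let~$\fb = (f^*(x_i))_{i=0}^n$, and put
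\[
\varphi(t) = \frac{t}{t + n\lambda}, \qquad H = \varphi(XX^\top), \qquad \text{so that} \quad I - H = n\lambda (XX^\top + n\lambda)^{-1}.
\]
For~$z \in \R^{n+1}$, the minimizer of~$\|X\theta - z\|^2 + n\lambda \|\theta\|^2$ is~$\theta = X^\top (XX^\top + n\lambda)^{-1} z$, and it satisfies~$X\theta = Hz$. Also, for~$M \succeq 0$ of finite rank,
\begin{equation}
\label{eq:jensen}
\varphi(M)_{jj} \leq \varphi(M_{jj}).
\end{equation}
Indeed, $M_{jj}$ is a weighted average of the eigenvalues of~$M$, and~$\varphi(M)_{jj}$ is the same average of their images under the concave function~$\varphi$.

\medskip\noindent\textbf{Step 1: the test error.}
Let~$\delta = \hat f_\lambda(x_0) - f^*(x_0)$, so that~$\E \delta^2$ is the quantity to be bounded, and let~$\varepsilon_i = y_i - f^*(x_i)$. Label the test point with its own prediction:
\[
z = (\hat f_\lambda(x_0), y_1, \ldots, y_n) = \fb + (\delta, \varepsilon_1, \ldots, \varepsilon_n).
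\]
The objective~$\|X\theta - z\|^2 + n\lambda\|\theta\|^2$ is~$J$ plus a square that vanishes at~$\hat\theta$, so it is minimized by~$\hat\theta$. Hence~$z_0 = (Hz)_0$, which is our first identity:
\begin{equation}
\label{eq:first}
(1 - H_{00}) \, \delta = -\big((I - H)\fb\big)_0 + \sum_{i=1}^n H_{0i} \varepsilon_i .
\end{equation}
By~\eqref{eq:jensen} we have~$H_{00} \leq \varphi(1)$, so~$0 < (1 - H_{00})^{-1} \leq 1 + 1/(n\lambda)$. Given the inputs, the last sum in~\eqref{eq:first} is centered, with variance at most~$\sigma_\rho^2 (H^2)_{00} \leq \sigma_\rho^2 H_{00}$. Therefore
\begin{align}
\E \delta^2 &\leq \Big(1 + \frac{1}{n\lambda}\Big)^2 \E\Big[ \big((I - H)\fb\big)_0^2 + \sigma_\rho^2 H_{00} \Big] \nonumber \\
&= \Big(1 + \frac{1}{n\lambda}\Big)^2 \, \frac{\E \|(I - H)\fb\|^2 + \sigma_\rho^2 \E \Tr H}{n+1}, \label{eq:reduction}
\end{align}
because~$x_0, \ldots, x_n$ are exchangeable.

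\medskip\noindent\textbf{Step 2: the variance.}
The matrices~$XX^\top$ and~$X^\top X$ have the same nonzero eigenvalues, and~$\E (X^\top X)_{jj} = (n+1)\xi_j$. By~\eqref{eq:jensen} and Jensen's inequality,
\begin{equation}
\label{eq:variance}
\E \Tr H = \sum_j \E \varphi(X^\top X)_{jj} \leq \sum_j \varphi\big((n+1)\xi_j\big) \leq \frac{n+1}{n} \, \Ncal_L(\lambda).
\end{equation}

\medskip\noindent\textbf{Step 3: the bias.}
Let~$w = (T_L + \lambda)^{-1} f^*$ and~$\wb = (w(x_i))_{i=0}^n$. The vectors~$Z_i = w(x_i)\Phi(x_i)$ are i.i.d., with~$\E \|Z_i\|^2 \leq \|w\|_\tau^2$ and~$\sum_{i=0}^n Z_i = X^\top \wb$. Their mean~$\bar\theta$ satisfies~$\langle \bar\theta, \Phi(\cdot) \rangle = T_L w$. Setting~$v = \bar\theta - \frac1n X^\top \wb$, we have almost surely
\[
\fb = X\bar\theta + \lambda \wb = \tfrac1n (XX^\top + n\lambda) \wb + Xv .
\]
Multiplying by~$I - H$ gives our second identity:
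\begin{equation}
\label{eq:second}
(I - H)\fb = \lambda \wb + (I - H) X v .
\end{equation}
The singular values of~$(I - H)X$ have the form~$n\lambda s/(s^2 + n\lambda)$, so they are at most~$\sqrt{n\lambda}/2$. We have~$\E \|\wb\|^2 = (n+1)\|w\|_\tau^2$. Finally, since~$-nv = \bar\theta + \sum_{i=0}^n (Z_i - \bar\theta)$,
\[
n^2 \E \|v\|^2 = \|\bar\theta\|^2 + (n+1) \big( \E \|Z_0\|^2 - \|\bar\theta\|^2 \big) \leq (n+1) \|w\|_\tau^2 .
\]
The triangle inequality in mean square, applied to~\eqref{eq:second}, now gives
\begin{equation}
\label{eq:bias}
\frac{\E \|(I - H)\fb\|^2}{n+1} \leq \Big( \lambda + \frac{\sqrt{n\lambda}}{2n} \Big)^2 \|w\|_\tau^2 = \Big( 1 + \frac{1}{2\sqrt{n\lambda}} \Big)^2 \|\lambda w\|_\tau^2 .
\end{equation}

Inserting~\eqref{eq:variance} and~\eqref{eq:bias} in~\eqref{eq:reduction} proves~\eqref{eq:risk}. If~$f^* = T_L^r g$ with~$0 < r \leq 1$, then~$\|\lambda w\|_\tau \leq \lambda^r \|g\|_\tau$, because~$\lambda^{1-r} \xi_j^r \leq \xi_j + \lambda$ for all~$j$. For~$n\lambda \geq 1$, this gives~\eqref{eq:risk_source}.
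\end{proof}

\subsection{Proof of Theorem~\ref{thm:main} (generalization bound)}
\label{sub:main}

\begin{proof}
Write~$\nu = \nu_d(\ell_n)$, so that~$\lambda = (b\nu/n)^{\alpha/(2\alpha r + 1)}$. Since~$2\alpha r + 1 - \alpha > 0$, the condition on~$n$ gives
\[
(n\lambda)^{2\alpha r + 1} = n^{2\alpha r + 1 - \alpha} (b\nu)^\alpha \geq (\nu/\nu_0)^\alpha \geq 1 .
\]
Since~$s_{k,j} \in \{0,1\}$, the expansion~\eqref{eq:KG} gives~$T_{K_G}^r g = S_G T_K^r g = S_G f^* = f^*$. Splitting the degrees at~$\ell_n$ as in~\cite{bvb}, and using~\eqref{eq:ell} and (A1), we get
\begin{equation}
\label{eq:dof}
\Ncal_{K_G}(\lambda) = \sum_{k \geq 0} \Nbar(d,k) \frac{\mu_k}{\mu_k + \lambda} \leq D(\ell_n) + \nu \, C_K \lambda^{-1/\alpha} \leq 2 C_2 \nu^p n^{1-p}.
\end{equation}
As~$\lambda^{2r} = (b\nu/n)^p$, the bound~\eqref{eq:risk_source} for~$L = K_G$ becomes
\[
\E \|\hat f_\lambda - f^*\|_\tau^2 \leq \big( 9 C_{f^*}^2 b^p + 8 \sigma_\rho^2 C_2 \big) (\nu/n)^p,
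\]
which is~\eqref{eq:main}. The claim for~$K$ is the case of the trivial group, with~$\nu_d \equiv 1$ and~$\ell_n = 0$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:saturation} (saturation)}

\begin{proof}
The first claim holds because~$T_K 1 = \mu_0$. Let~$L$ be~$K$ or~$K_G$, with Gram matrix~$\mathbf L$ on~$x_1, \ldots, x_n$. Then~$\hat f_\lambda = \sum_i a_i L(x_i, \cdot)$, where~$a = (\mathbf L + n\lambda)^{-1} (y_i)_{i=1}^n$. In~\eqref{eq:K} and~\eqref{eq:KG}, the term of degree~$0$ is the constant~$\mu_0$. Hence~$\int L(x_i, \cdot) d\tau = \mu_0$ and~$\mathbf L \succeq \mu_0 \one \one^\top$, so that
\[
\E \int \hat f_\lambda \, d\tau = \mu_0 \E\big[ \one^\top (\mathbf L + n\lambda)^{-1} \one \big] \leq \mu_0 \one^\top (\mu_0 \one \one^\top + n\lambda)^{-1} \one = \frac{\mu_0}{\mu_0 + \lambda}.
\]
We conclude with~$\E \|\hat f_\lambda - 1\|_\tau^2 \geq (1 - \E \int \hat f_\lambda \, d\tau)^2$.
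\end{proof}

\section{Proofs for Section~\ref{sec:count} (Counting Invariant Polynomials)}
\label{sec:appx_count}

\subsection{Proof of Proposition~\ref{prop:decay} (generating function and decay)}

\begin{proof}
By the first formula in~\eqref{eq:facts}, the trace of~$f \mapsto f \circ \sigma$ on~$V_{d,k}$ is
\begin{equation}
\label{eq:trace}
\sum_j \int Y_{k,j}(\sigma \cdot x) Y_{k,j}(x) \, d\tau(x) = N(d,k) \gamma_{d,\sigma}(k).
\end{equation}
By the second formula and the invariance of~$\|x\|^2$, it also equals~$u_k - u_{k-2}$, where~$u_k$ is the trace on~$\Pcal_k$ (and~$u_k = 0$ for~$k < 0$). Now~$u_k$ is the number of monomials of degree~$k$ fixed by~$\sigma$. These are the monomials whose exponents are constant on each cycle, so~$\sum_k u_k t^k = \prod_i (1 - t^{l_i})^{-1}$. This proves~\eqref{eq:molien}.

A cycle of length~$l$ contributes each~$l$-th root of unity once to the spectrum of the permutation matrix. The denominator in~\eqref{eq:molien} is therefore~$\prod_\zeta (1 - \zeta t)^{m_\zeta}$, of degree~$d \geq 2$. By partial fractions, \eqref{eq:molien} is a constant plus a linear combination of terms~$(1 - \zeta t)^{-q}$ with~$1 \leq q \leq m_\zeta$. For~$\zeta = \pm 1$, the numerator cancels one factor, so~$q \leq m_\zeta - 1$. The coefficient of~$t^k$ in~$(1 - \zeta t)^{-q}$ is~$\binom{k+q-1}{q-1} \zeta^k = O(k^{q-1})$. Grouping the terms by~$\zeta$ and dividing by~$N(d,k) \asymp k^{d-2}$ gives the result.
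\end{proof}

\subsection{Proof of Corollary~\ref{cor:gain} (gain by the order of the group)}

\begin{proof}
Both~$c_G$ and~$\lfloor d/3 \rfloor + 1$ are at most~$d - 1$, so~$\beta \geq 1$. The multiplicity~$m_\zeta$ counts the cycles with~$\zeta^{l_i} = 1$. It is at most~$c(\sigma)$, and it is at most~$\lfloor d/3 \rfloor$ when~$\zeta \neq \pm 1$, since these cycles then have length at least~$3$. Thus~$\gamma_{d,\sigma}(k) = O(k^{-\beta})$ for~$\sigma \in G \setminus \{\mathrm{Id}\}$, while~$\gamma_{d,\mathrm{Id}}(k) = 1$. The rank of a projection is its trace, so~\eqref{eq:trace} gives
\[
\gamma_d(k) = \frac{1}{|G|} \sum_{\sigma \in G} \gamma_{d,\sigma}(k) = \frac{1}{|G|} + O(k^{-\beta}).
\]
It follows that~$\nu_d(\ell)$ decreases to~$1/|G|$ with error~$O(\ell^{-\beta})$, and that~$D(\ell) \asymp \ell^{d-1}$. As~$D(0) = 0$, the inequality~\eqref{eq:ell} has a largest solution~$\ell_n$. By maximality, $D(\ell_n + 1) > C_2 |G|^{-p} n^{1-p}$. Hence~$\ell_n + 1 \gtrsim n^{(1-p)/(d-1)}$, which gives the last claim.
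\end{proof}

\section{Proofs for Section~\ref{sec:stability} (Geometric Stability)}
\label{sec:appx_stability}

\begin{proof}[Proof of Theorem~\ref{thm:stability}]
The expansion in~\eqref{eq:KG} gives~$f^* = T_{K_G}^r g$. Write~$\nu = \nu_d(\ell_n)$. The degrees~$k < \ell_n$ contribute at most~$D(\ell_n)$ to~$\Ncal_{K_G}(\lambda)$. For~$k \geq \ell_n$, the average of~$s_{k,j}$ over~$j$ is at most~$\nu$. As in~\cite{bvb}, we use that~$s \mapsto s\mu_k/(s\mu_k + \lambda)$ is concave and nondecreasing, and obtain
\[
\Ncal_{K_G}(\lambda) \leq D(\ell_n) + \sum_{k \geq 0} N(d,k) \frac{\nu \mu_k}{\nu \mu_k + \lambda} = D(\ell_n) + \Ncal_K(\lambda/\nu) \leq D(\ell_n) + \nu^{1/\alpha} C_K \lambda^{-1/\alpha}.
\]
This is the first inequality of~\eqref{eq:dof} with~$\nu^{1/\alpha}$ in place of~$\nu$, and the computations of Appendix~\ref{sub:main} apply with that substitution. For the kernel~$K$, we have~$f^* = T_K^r (S_G^r g)$ with~$\|S_G^r g\|_\tau \leq C_{f^*}$, so Theorem~\ref{thm:main} applies with the trivial group.
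\end{proof}

\end{document}
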